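\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\A{\mathbb A}\def\I{\mathbb I}\def\D{\mathbb D}\def\U{\mathbb U}
\def\R{\mathbb R}\def\cE{\mathcal E}\def\cP{\mathcal P}\def\cQ{\mathcal Q}
\def\cH{\mathcal H}\def\Ex{\mathbf E}\def\eps{\epsilon}
\def\Eak{E_{\alpha,k}}
\def\edet{\mathrm{err}^{\rm det}}\def\eran{\mathrm{err}^{\rm ran}}
\DeclareMathOperator{\im}{Im}\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}

\title[Optimality of BURA and the gain from random shifts]
{Fractional powers of matrices from $k$ shifted solves: asymptotic worst-case optimality of BURA and the gain from random shifts}
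\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The BURA method of Harizanov, Lazarov, Margenov, Marinov and Pasciak approximates $\A^{-\alpha}f$, for $0<\alpha<1$ and a symmetric matrix $\A\ge\I$, by solving $k$ shifted systems. Its error is at most $\Eak\|f\|$, where $\Eak$ is the error of the best uniform rational approximation of $t^\alpha$ on $[0,1]$. We ask whether $k$ solves can be used better. We admit every algorithm that accesses $\A$ only through exact solves with real shifts. The shifts and right-hand sides may be adaptive, and the output may be nonlinear. We determine the least worst-case error over all such matrices, with its exact constant, for fixed $\alpha$ and $k\to\infty$.

For deterministic algorithms it is $(1+o(1))\Eak$, so BURA is asymptotically optimal. For randomized algorithms the least root mean square error is $(2^{-1/2}+o(1))\Eak$. This value is attained by a linear method with $k$ independent solves and one random scaling parameter, which preserves positivity for $M$-matrices. Both formulas remain true if any number of products with $\A$, fixed in advance, is allowed for free. They also remain true if, instead, the spectrum is known to lie in $[1,\Eak^{-1/\alpha}]$.
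\end{abstract}

\maketitle

\section{Introduction}

\subsection{Fractional diffusion and the BURA method}
Let $\mathcal A$ be a symmetric second order elliptic operator with homogeneous Dirichlet conditions on a bounded domain, and fix $0<\alpha<1$. Discretizing $\mathcal A^\alpha u=f$ by finite differences, or by finite elements in an orthonormal basis, gives
\begin{equation}\label{problem}
\A^\alpha u=f,\qquad u,f\in\R^N,
\end{equation}
with $\A$ symmetric and positive definite. We scale $\A$ so that its spectrum lies in $[1,\infty)$, and write $\|\cdot\|$ for the Euclidean norm.

Let $r_{\alpha,k}$ be the best uniform rational approximation (BURA) of type $(k,k)$ to $t^\alpha$ on $[0,1]$, and let $\Eak$ be its error. Stahl \cite{Stahl} proved that
\begin{equation}\label{stahl}
\Eak=(1+o(1))\,4^{1+\alpha}\sin(\pi\alpha)\,e^{-2\pi\sqrt{\alpha k}},\qquad k\to\infty .
\end{equation}
The method of \cite{HLMMP}, called P-BURA there, takes $w=r_{\alpha,k}(\A^{-1})f$. By \cite[Proposition 2.1]{HLMMP} and the spectral theorem,
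\begin{equation}\label{bura}
w=c_0f+\sum_{j=1}^kc_j(\A+s_j\I)^{-1}f,\quad c_j,s_j>0,\qquad \|u-w\|\le\Eak\|f\|.
\end{equation}
The bound does not involve $N$ or the condition number.

The authors of \cite{HLMMP} expect their method to be at least as accurate as its competitors, since these also evaluate rational functions of $\A$. This argument covers rational functions chosen in advance. However, each solve reveals something about $\A$ and $f$, which could be used to choose the next system and the final output. They also observe that any lower bound for the spectrum can be used in the scaling, so the scaling could be drawn at random. We are led to the following question: \emph{how small an error can be guaranteed with $k$ shifted solves, when they may be used in any way at all?}

\subsection{Algorithms based on shifted solves}\label{ss:model}
An \emph{algorithm of type $(k,m)$} receives $N$ and $f$, and accesses $\A$ through at most $k$ solves and at most $m$ products,
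\[
v\mapsto(\A+\sigma\I)^{-1}v\quad(\sigma>-1),\qquad\qquad v\mapsto\A v ,
\]
which are performed exactly. The kind of each step, the real shift $\sigma$, the vector $v\in\R^N$ and the output $w\in\R^N$ are arbitrary measurable functions of $f$ and the earlier results. In a \emph{randomized} algorithm they may also depend on a random seed. For $1<\kappa\le\infty$ set
\[
\edet(k,m,\kappa)=\inf\,\sup_{\A,f}\|u-w\|,\qquad
\eran(k,m,\kappa)=\inf\,\sup_{\A,f}\big(\Ex\|u-w\|^2\big)^{1/2}.
\]
The infima are over deterministic and randomized algorithms of type $(k,m)$, respectively. The suprema are over all $N$, all symmetric $\A$ with spectrum in $[1,\kappa]$, and all unit vectors $f$.

We let $m$ and $\kappa$ depend on $k$ in one of two ways:
\begin{itemize}
\item[(A)] $\kappa=\infty$, and $m$ is finite but otherwise arbitrary;
\item[(B)] $m=0$, and $\kappa^\alpha\Eak$ is bounded away from zero.
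\end{itemize}
On quasi-uniform meshes $\kappa\asymp h^{-2}$. Thus (B) includes the choice of $k$ that balances $\Eak$ against a discretization error $h^{2\alpha}$. We shall prove that in both cases
\begin{equation}\label{main}
\lim_{k\to\infty}\frac{\edet(k,m,\kappa)}{\Eak}=1,\qquad
\lim_{k\to\infty}\frac{\eran(k,m,\kappa)}{\Eak}=\frac1{\sqrt2}.
\end{equation}
The worst case here is over all symmetric matrices with the given spectral bounds. We do not claim that the hard matrices come from a mesh.

\subsection{Existing results on optimality}
We know of no earlier sharp lower bound in this model. The closest work falls into three groups.

(1) Hofreither \cite{Hof} showed that quadrature methods such as \cite{BP}, extension methods and time stepping are all rational approximation methods. Rational Krylov methods \cite{Gut} are nonlinear in $f$, and their shifts may be adaptive \cite{DLZ,GK}. Danczul and Hofreither \cite{DH} placed reduced basis methods in this class. They also analyzed the use of BURA poles, for which quasi-optimality gives the error bound $2\Eak$. These results bound the error from above.

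(2) For algorithms that use only products with $\A$, deterministic lower bounds go back to Nemirovsky and Yudin, see \cite{NY,Nem}. Randomized ones are given by Chewi et al.\ \cite{Chewi} and by Derezi\'nski, Epperly and Meyer \cite{DEM}. We borrow from these works the device of hiding the eigenvectors by a rotation. There the approximants are polynomials, which form a linear space, and duality supplies a hard spectral measure. With free shifts the approximants form a nonconvex set, and this step is no longer available.

(3) Lower bounds for rational approximation through logarithmic integrals originate with Newman \cite{New}. The order of approximation of $t^\alpha$ in integral norms was found by Vyacheslavov \cite{Vya}. Testing the error against Blaschke products is an established technique for such problems, see Andersson \cite{And} and Pekarskii \cite{Pek}. We use both ideas, in a form that loses no constant factor. Our upper bound uses Gonchar's error formula for rational interpolants of Markov functions and its extremal form, see \cite[(2.3)--(2.4)]{BBL}. It also uses the tapered distribution of nodes discussed in \cite{TNW,HHT}.

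\subsection{Organization of the paper and our contributions}
Section \ref{s:basic} associates a Blaschke product with any set of shifts and proves an integral inequality for it. Section \ref{s:lower} constructs one spectral measure that is hard for all shifts at once and derives the lower bounds. Section \ref{s:upper} presents the randomized method and completes the proof of \eqref{main}.

The contributions are: (1) the asymptotic optimality of BURA, including the constant, among all deterministic algorithms of Subsection \ref{ss:model} (Theorem \ref{t:lower}); (2) a randomized method whose root mean square error is asymptotically smaller by the factor $\sqrt2$ (Theorem \ref{t:upper}); (3) a proof that this factor cannot be increased (Theorem \ref{t:lower}), and that for $\kappa=\infty$ no gain is possible with prescribed shifts (Corollary \ref{c:fixed}).

\section{Blaschke products and a basic estimate}\label{s:basic}

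\subsection{Passage to a strip}
Throughout,
\[
L=\pi\sqrt{k/\alpha},\qquad \ell=L^{1/4},\qquad \cE=4^{1+\alpha}\sin(\pi\alpha)e^{-2\alpha L}.
\]
Thus $\alpha L^2=\pi^2k$, and $\Eak=(1+o(1))\cE$ by \eqref{stahl}. Unless stated otherwise, $k$ is large. The constants $c,C>0$ and the terms $o(1)$ never depend on the shifts, on $m$, or on the polynomials involved. Integrals without a stated domain or measure are Lebesgue integrals over $\R$.

Let $\cP$ be the space of real polynomials and $\cP_n$ the subspace of degree at most $n$. Let $\cQ_k$ be the set of polynomials $q(\lambda)=\prod_{j=1}^k(\lambda+\sigma_j)$ with all $\sigma_j>-1$. We use the substitution
\[
\lambda=-\sinh^2z,\qquad z\in\Sigma:=\{|\im z|\le\pi/2\},
\]
and regard functions of $\lambda$ also as functions of $z$. We write $\Phi_+(x)=\Phi(x+i\pi/2)$. Since $\lambda_+(x)=\cosh^2x$, the boundary of $\Sigma$ corresponds to $[1,\infty)$. The real axis corresponds to $(-\infty,0]$.

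For $q\in\cQ_k$ put $a_j=\sqrt{1+\sigma_j}$ and
\begin{equation}\label{B}
B(z)=\prod_{j=1}^k\frac{\cosh z-a_j}{\cosh z+a_j},\qquad \Theta(z)=B(z)^2\tanh\frac z2 .
\end{equation}
The function $\cosh$ maps the open strip two-to-one onto the right half-plane. Hence $B$ and $\Theta$ are analytic on $\Sigma$, real on $\R$, bounded by $1$, and unimodular on $\partial\Sigma$. The function $B$ has $2k$ zeros in $\Sigma$ and tends to $1$ as $|\re z|\to\infty$. Since $\lambda+\sigma_j=a_j^2-\cosh^2z$, the quotient $B/q$ is analytic and bounded on $\Sigma$. For real $x$ we write
\[
\Theta_+(x)=e^{i\phi(x)},\qquad V(x)=\frac{|\tanh(x/2)|}{|\sinh x|^{2\alpha}},\qquad P(x)=\frac1{\pi\cosh x}.
\]
Let $\Phi$ be bounded and continuous on $\Sigma$, analytic inside, and real on $\R$. The Poisson formula for the strip gives, on $\R$,
\begin{equation}\label{poisson}
|\Phi|\le P*|\Phi_+|,\qquad\text{and}\qquad \log|\Phi|=P*\log|\Phi_+|\quad\text{if }\inf_\Sigma|\Phi|>0 .
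\end{equation}

\subsection{An inequality of Newman type}
Newman's argument with Jensen's inequality gives the next estimate with half the constant. We recover the missing factor by applying the argument to a family of perturbations of $B$. A similar factor $2$ occurs for orthogonal polynomials on real sets \cite{AZ}.

\begin{lemma}\label{l:newman}
Uniformly for $q\in\cQ_k$,
\[
\sin(\pi\alpha)\int_{|x|\le L-2\ell}B^2V\,dx\ \ge\ (1-o(1))\,L\cE .
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Let $J=\{\eta\le|x|\le L-2\ell\}$, $K=2/(1-e^{-\eta})$, $\beta=e^{-\alpha\ell}$, and
\[
g_0(z)=e^{-\alpha L}(2\cosh\alpha z+K),\qquad g=(1/g_0+1/\beta)^{-1}.
\]
Since $\re g_0>0$ on $\Sigma$, the function $g$ is analytic there and $|g|\le\beta$. On $J$ we have $0<g_0\le(2+K)\beta^2$, so $(1-o(1))g_0\le g\le g_0$. On $J$ we also have $\coth(|x|/2)\le1+Ke^{-\alpha|x|}$ and $|\sinh x|\le e^{|x|}/2$. Therefore
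\begin{equation}\label{gV}
g^{-2}\le(1+o(1))\,4^{-\alpha}e^{2\alpha L}\,V\quad\text{on }J .
\end{equation}
From $\log g_0\le\alpha(|x|-L)+(1+K)e^{-\alpha|x|}$ and $\ell^2=o(L)$ we get
\begin{equation}\label{logg}
\int_J\log g\le-\alpha L^2+2\alpha\eta L+o(L).
\end{equation}

Let $t\in[-2,2]$. By Rouch\'e's theorem on long rectangles, $B-tg$ has exactly $2k$ zeros $\zeta_j$ in $\Sigma$. The factors $b_j(z)=(e^z-e^{\zeta_j})/(e^z+e^{\bar\zeta_j})$ are unimodular on $\partial\Sigma$. The maximum principle for the bounded function $\prod_jb_j/(B-tg)$ gives, for real $x$,
\[
|B-tg|\ge(1-2\beta)\prod_{j=1}^{2k}|b_j|\ge(1-2\beta)\prod_{j=1}^{2k}\Big|\tanh\frac{x-\re\zeta_j}2\Big| .
\]
As $\int\log|\tanh(x/2)|\,dx=-\pi^2/2$, it follows that $\int_J\log|B-tg|\ge-\pi^2k-o(L)$. Subtracting \eqref{logg}, we obtain, uniformly in $t$,
\begin{equation}\label{logt}
\int_J\log|B/g-t|\,dx\ge-2\alpha\eta L-o(L).
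\end{equation}

The logarithmic potential of the semicircle law satisfies
\[
\frac1{2\pi}\int_{-2}^2\log|s-t|\,\sqrt{4-t^2}\,dt\le\frac{s^2}4-\frac12,\qquad s\in\R .
\]
Indeed, equality holds on $[-2,2]$, and for $s>2$ the left side has derivative $(s-\sqrt{s^2-4})/2$. Averaging \eqref{logt} against this law gives
\[
\int_JB^2/g^2\ge2|J|-8\alpha\eta L-o(L)=4L(1-2\alpha\eta-o(1)).
\]
We insert \eqref{gV}, let $k\to\infty$, and then let $\eta\to0$.
\end{proof}

\section{Lower bounds for the error}\label{s:lower}

To treat (A) and (B) together we consider the target function
\begin{equation}\label{F}
F(\lambda)=\big(\eps+(1-\eps)/\lambda\big)^\alpha,\qquad 0\le\eps\le C_0e^{-2L},
\end{equation}
with $C_0$ fixed. For $\eps=0$ this is $\lambda^{-\alpha}$.

\subsection{A hard spectral measure}
Let $R=L-\ell$, let $\chi$ be the indicator of $[-R,R]$, and set
\[
G(z)=\frac1{\sqrt\pi}\int_{-R}^Re^{-(z-s)^2}ds,\qquad \Gamma(z)=e^{-(z-R)^2}+e^{-(z+R)^2}.
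\]
On $\R$ define the weight $H=\chi+\sqrt L\,\Gamma$. The bound $\operatorname{erfc}(d)\le e^{-d^2}$ for $d\ge0$ gives $|G(x+iy)-\chi(x)|\le e^{y^2}\Gamma(x)$. Hence
\begin{equation}\label{H}
|G_+-\chi|\le CL^{-1/2}H,\qquad |G_+|+\sqrt L\,|\Gamma_+|\le CH,\qquad\int H=(2+o(1))L .
\end{equation}
Let $\mu$ be the image of the probability measure $H\,dx/\!\int H$ under $x\mapsto\cosh^2x$. It has a positive density on $(1,\infty)$ and finite moments of all orders. Its tail is log-normal, as in Stieltjes' example of an indeterminate moment problem. This allows numerators of any degree in the next statement.

\begin{proposition}\label{p:hard}
Uniformly for $q\in\cQ_k$ and $r\in\cP/q$, the error $\Delta=F-r$ satisfies:
\begin{itemize}
\item[(i)] $\int\Delta^2d\mu\ge(\frac12-o(1))\,\cE^2$;
\item[(ii)] $\int W\,d\mu\ge(1-o(1))\,\cE^2$ for all $W\in\cP/q^2$ with $W\ge\Delta^2$ on $[1,\infty)$.
\end{itemize}
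\end{proposition}

\begin{proof}
We may assume that $\int\Delta^2d\mu\le\cE^2$, since otherwise both claims hold. Then
\begin{equation}\label{L1}
\int|\Delta_+|H\le CL\cE .
\end{equation}

\emph{Step 1: an identity.} Let $S(x)=\big((1-\eps)\sinh^{-2}x-\eps\big)^\alpha$ where the base is positive, and $S(x)=0$ elsewhere. We claim that for every odd real polynomial $\Psi$,
\begin{equation}\label{identity}
\int\Delta_+\im\big(\Psi(\Theta)G\big)_+=\sin(\pi\alpha)\int\Psi(|\Theta|)\,SG .
\end{equation}
The function $r\Psi(\Theta)G$ is analytic on $\Sigma$, has Gaussian decay, and is real on $\R$. By Cauchy's theorem its integral over $\R+i\pi/2$ is real, so $r$ contributes nothing to the left side.

For $0<\im z\le\pi/2$ we have $\lambda=(-i\sinh z)^2$ with $\re(-i\sinh z)>0$. Thus $F$ is analytic there, and its boundary values on $\R$ have imaginary part $\sin(\pi\alpha)\sgn(x)S(x)$. Near $z=0$ we have $F\Psi(\Theta)=O(|z|^{1-2\alpha})$, so the contour for $F\Psi(\Theta)G$ can be moved to $\R$ as well. Since $x\Theta(x)\ge0$, this proves \eqref{identity}.

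\emph{Step 2: $\Theta$ is small on $[-R,R]$.} On this interval $G\ge1/3$, and \eqref{F} gives
\begin{equation}\label{S}
S(x)=(1+o(1))|\sinh x|^{-2\alpha}\ge ce^{-2\alpha R}.
\end{equation}
Take $\Psi(s)=s$ in \eqref{identity}. By \eqref{H} and \eqref{L1} we get $\int_{-R}^R|\Theta|\le CLe^{-2\alpha\ell}=o(1)$. Cauchy's estimate gives $|\Theta'|\le1$ on $\R$. Consequently
\[
\theta:=\max_{[-R,R]}|\Theta|=o(1).
\]

\emph{Step 3: oscillation.} Let $W\in\cP/q^2$ be nonnegative on $[1,\infty)$, and let $p\ge2$ be an integer. Then $W\Theta$ is analytic on $\Sigma$. Put $\widetilde G=G+\sqrt L\,\Gamma$. Since $G\le\Gamma$ outside $[-R,R]$, we have $|\Theta|^{p-1}G\le\max(\theta,L^{-1/2})\widetilde G$ on $\R$. By Cauchy's theorem, \eqref{poisson} and \eqref{H},
\[
\Big|\int(W\Theta^pG)_+\Big|=\Big|\int W\Theta^pG\Big|\le o(1)\int|W\Theta\widetilde G|\le o(1)\int W_+H .
\]
By \eqref{H}, the same bound holds for $|\int\chi W_+e^{ip\phi}|$. Let $\gamma_j=4^{-j}\binom{2j}j$. The difference $\sin^{2j}\phi-\gamma_j$ is a combination of $\cos2\phi,\dots,\cos2j\phi$. Hence, for fixed $j\ge0$,
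\begin{equation}\label{osc}
\int\chi W_+\sin^{2j}\phi\le(\gamma_j+o(1))\,2L\int W\,d\mu .
\end{equation}

\emph{Step 4: conclusion.} Fix $j\ge0$ and take
\[
\Psi(s)=4^{-j}\sum_{p=0}^j(-1)^p\binom{2j+1}{j-p}s^{2p+1}.
\]
Then $\im\Psi(e^{i\phi})=\sin^{2j+1}\phi$ and $\Psi'(0)=2\gamma_{j+1}$. For $s\in[0,1]$ the terms alternate and decrease in modulus, so $\Psi(s)\ge2\gamma_{j+1}s(1-s^2)\ge0$. On the left of \eqref{identity} we replace $G_+$ by $\chi$, at a cost $O(\sqrt L\,\cE)$. On the right we keep only $|x|\le L-2\ell$, where $G=1-o(1)$. Step 2, \eqref{S} and Lemma \ref{l:newman} give
\[
\int\chi\Delta_+\sin^{2j+1}\phi\ge(2\gamma_{j+1}-o(1))\,L\cE .
\]
By \eqref{osc} with $W=1$ we have $\int\chi\sin^{2j+2}\phi\le(\gamma_{j+1}+o(1))2L$. The Schwarz inequality now yields
\[
\frac1{2L}\int\chi\Delta_+^2\sin^{2j}\phi\ge(\gamma_{j+1}-o(1))\,\cE^2 .
\]
For $j=0$ this gives (i), since $\chi\le H$ and $\gamma_1=1/2$. If $W\ge\Delta^2$, then \eqref{osc} gives $\int W\,d\mu\ge(\gamma_{j+1}/\gamma_j-o(1))\cE^2$. Here $\gamma_{j+1}/\gamma_j=(2j+1)/(2j+2)$ and $j$ is arbitrary, so (ii) follows.
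\end{proof}

\subsection{From measures to algorithms}
In the next two lemmas the task is to compute $F(\A)f$ for symmetric $\A\ge\I$ and $\|f\|=1$. We put $n=k+m$ and assume, by adding unused steps, that exactly $k$ solves and $m$ products are made. Each step applies $\varphi(\A)$, with $\varphi(\lambda)=\lambda$ or $(\lambda+\sigma)^{-1}$. The shifts used in a run define a polynomial $q\in\cQ_k$. By induction on the steps, all functions generated from $1$ by these multiplications and by linear combinations lie in $\cP_n/q$.

The first lemma rests on the fact that a deterministic algorithm learns only $2n+1$ moments of the spectral measure. The measure can therefore be changed after the output is known.

\begin{lemma}\label{l:det}
Let $\rho>0$. Suppose that $\int W\,d\mu>\rho^2$ whenever $q\in\cQ_k$, $r\in\cP_n/q$, $W\in\cP_{2n}/q^2$ and $W\ge(F-r)^2$ on $[1,\infty)$. Then every deterministic algorithm of type $(k,m)$ has error at least $\rho$ on some input of size $N=3n+3$.
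\end{lemma}

\begin{proof}
Let $\cH=L^2(\mu)\oplus\R^{n+1}$. Let $\D$ be multiplication by $\lambda$ on the first summand and the identity on the second. Fix a unit vector $f\in\R^N$. We answer the requests of the algorithm while building a subspace $Y\subset\cH$ and a linear isometry $J:Y\to\R^N$. Initially $Y$ is spanned by $1\oplus0$, which is mapped to $f$.

Suppose that a vector $v$ is submitted. If $v\notin JY$, we adjoin to $Y$ an unused coordinate vector of $\R^{n+1}$, and map it to the normalized component of $v$ orthogonal to $JY$. We then adjoin $y=\varphi(\D)J^{-1}v$, extend $J$ isometrically, and answer $Jy$. The output $w$ is brought into $JY$ in the same way as a submitted vector. These extensions are possible because $\dim Y\le2n+2$. At the end $Y\subset(\cP_n/q)\oplus\R^{n+1}$. Let $r$ be the first component of $J^{-1}w$.

We claim that some positive measure $\mu'$ on $[1,\infty)$ with at most $2n+2$ atoms satisfies
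\begin{equation}\label{moments}
\int W\,d\mu'=\int W\,d\mu\quad(W\in\cP_{2n}/q^2),\qquad\int(F-r)^2d\mu'\ge\rho^2 .
\end{equation}
This is the usual duality for moment problems \cite{KS}. Let $\mathbf W$ be the vector formed by a basis of $\cP_{2n}/q^2$. Consider the convex cone in $\R^{2n+2}$ generated by $(0,-1)$ and the points $(\mathbf W(\lambda),(F-r)^2(\lambda))$, $\lambda\ge1$. If $(\int\mathbf W\,d\mu,\rho^2)$ were outside this cone, separation would give a nonzero pair $(W,t)$ with
\[
t\ge0,\qquad W\ge t(F-r)^2,\qquad\int W\,d\mu\le t\rho^2 .
\]
The case $t=0$ forces $W=0$, and $t>0$ contradicts the hypothesis. So the point lies in the cone, and Carath\'eodory's theorem gives $\mu'$.

Let $\cH'=L^2(\mu')\oplus\R^{n'}$, with $n'\ge n+1$ chosen so that $\dim\cH'=N$, and define $\D'$ on $\cH'$ as before. By \eqref{moments}, the natural map $\iota:Y\to\cH'$ is an isometry. Extend $J\iota^{-1}$ to an orthogonal map $\U:\cH'\to\R^N$ and put $\A=\U\D'\U^{-1}$. All the answers given above are correct for this matrix, so the algorithm returns $w$. Finally,
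\[
\|F(\A)f-w\|^2\ge\int(F-r)^2d\mu'\ge\rho^2 .\qedhere
\]
\end{proof}

For a randomized algorithm the measure has to be fixed beforehand.

\begin{lemma}\label{l:ran}
Let $\nu$ be a probability measure on $[1,\infty)$ with finite support, and consider a randomized algorithm of type $(k,m)$. Suppose that $\int(F-r)^2d\nu\ge\rho^2$ for all $r\in\cP_n/q$ and all $q$ that the algorithm can generate. Then its worst-case root mean square error is at least $\rho$.
\end{lemma}

\begin{proof}
Let $\nu$ have masses $\nu_i$ at $\lambda_i$, $1\le i\le s$. Fix a large $K$ and a unit vector $\mathbf e\in\R^K$. On $(\R^K)^s$ let $\D=\bigoplus_i\lambda_i\I$ and $b=(\sqrt{\nu_i}\,\mathbf e)_i$. We take the random input $\A=\U\D\U^T$, $f=\U b$, where $\U$ is a Haar distributed orthogonal matrix. By Fubini's theorem it suffices to bound the mean square error for a fixed seed.

During the run we record $f$ and each vector submitted or received, together with its image under $\U^T$. Let $Y$ be the span of these images. Each new item is the value of $\U$ or $\U^T$ at a vector determined by the earlier record. Hence, conditionally on the record, $\U$ is known on $Y$ and is a uniformly distributed isometry from $Y^\perp$ onto $(\U Y)^\perp$.

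In particular, when $v$ is submitted at step $j$, the component of $\U^Tv$ in $Y^\perp$ is zero or has a uniformly distributed direction. On an enlarged probability space we may write it as a multiple of the projection onto $Y^\perp$ of a standard Gaussian vector $g_j$, independent of the past. Let $Z_i\subset\R^K$ be the span of the $i$-th blocks of $g_1,\dots,g_n$. The space $\bigoplus_iZ_i$ is invariant under $\D$. Therefore, at the end of the run,
\[
Y\subset\{r(\D)b:r\in\cP_n/q\}+\textstyle\bigoplus_iZ_i .
\]

The record determines $w$ and the component of $F(\A)f=\U F(\D)b$ in $\U Y$. The other component has conditional mean zero. Thus
\[
\Ex\|F(\A)f-w\|^2\ge\Ex\dist^2(F(\D)b,Y)\ge\rho^2\,\Ex\min_i\dist^2(\mathbf e,Z_i)\ge\rho^2\Big(1-\frac{sn}K\Big).
\]
In the last step we used that the projection of $\mathbf e$ onto $Z_i$ has mean square length $n/K$. Let $K\to\infty$.
\end{proof}

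\subsection{The lower bounds}

\begin{theorem}\label{t:lower}
Let $0<\alpha<1$ and assume {\rm(A)} or {\rm(B)}. Then, as $k\to\infty$,
\[
\edet(k,m,\kappa)\ge(1-o(1))\Eak,\qquad\eran(k,m,\kappa)\ge(2^{-1/2}-o(1))\Eak .
\]
\end{theorem}

\begin{proof}
Put $\eps=1/\kappa$. By \eqref{stahl}, it satisfies \eqref{F}. For $\A\ge\I$ the matrix $\A_\eps=(\eps\I+(1-\eps)\A^{-1})^{-1}$ has spectrum in $[1,\kappa]$, and $\A_\eps^{-\alpha}=F(\A)$. In case (A) we have $\A_\eps=\A$. In case (B), $(\A_\eps+\sigma\I)^{-1}$ is a linear combination, with known coefficients, of $\I$ and $(\A+\sigma'\I)^{-1}$, where
\[
\sigma'=\frac{\sigma(1-\eps)}{1+\sigma\eps}>-1 .
\]
So in both cases it suffices to prove the bounds for the computation of $F(\A)f$ with $\A\ge\I$. The deterministic bound then follows from Proposition \ref{p:hard}(ii) and Lemma \ref{l:det}.

For the randomized bound, let $\rho^2$ be smaller than the infimum of $\int(F-r)^2d\mu$ over $q\in\cQ_k$ and $r\in\cP/q$. By Proposition \ref{p:hard}(i) and Lemma \ref{l:ran}, we only need a finitely supported $\nu$ with $\int(F-r)^2d\nu\ge\rho^2$ for all $q\in\cQ_k$ and $r\in\cP_n/q$. Let $\nu_j\to\mu$ weakly, with finite supports. If no $\nu_j$ works, there are $r_j=p_j/q_j$ of this form with $\int(F-r_j)^2d\nu_j<\rho^2$. Scale the pairs $(p_j,q_j)$ to unit norm and pass to a subsequence with limit $(p,q)\ne(0,0)$.

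If $q=0$, then $|r_j|\to\infty$ uniformly on some interval in $(1,\infty)$, which is impossible. Otherwise the zeros of $q$ lie in $(-\infty,1]$, and $r_j\to p/q$ locally uniformly on $(1,\infty)$. Hence $\int(F-p/q)^2d\mu\le\rho^2$. The density of $\mu$ is bounded below near $1$, so $p/q$ has no pole at $1$. It can therefore be written with a denominator in $\cQ_k$, contrary to the choice of $\rho$.
\end{proof}

When the shifts are prescribed, linear duality applies and gives an exact statement.

\begin{corollary}\label{c:fixed}
Let $k\ge1$, $m\ge0$ and $\kappa=\infty$. If the shifts of an algorithm of type $(k,m)$ depend neither on the input (including $N$) nor on the seed, then its worst-case root mean square error is at least $\Eak$.
\end{corollary}

\begin{proof}
Now $q$ is fixed. Let $0<\rho<\Eak$. An element of $\cP_n/q$ that is bounded on $[1,\infty)$ is of type $(k,k)$ in $t=1/\lambda$. Hence the closed sets $\{r\in\cP_n/q:|\lambda^{-\alpha}-r(\lambda)|\le\rho\}$, $\lambda\ge1$, have no common point. Any $n+1$ of them have compact intersection, so finitely many already have no common point. By duality there is a signed measure with finite support and total variation one that annihilates $\cP_n/q$ and integrates $\lambda^{-\alpha}$ to at least $\rho$. By the Schwarz inequality, its variation $\nu$ satisfies the hypothesis of Lemma \ref{l:ran}.
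\end{proof}

\section{A randomized method that attains the bound}\label{s:upper}

We construct a rational function whose error is bounded, up to a negligible term, by a rapidly oscillating cosine of amplitude $(1+o(1))\Eak$. A small random scaling then averages the square of this cosine.

\subsection{Rational interpolants with positive coefficients}

\begin{lemma}\label{l:gauss}
For every $q\in\cQ_k$ there is $r(\lambda)=\sum_{j=1}^kc_j/(\lambda+s_j)$ with $c_j,s_j>0$ such that, for $\lambda=\cosh^2x$,
\begin{equation}\label{gauss}
|\lambda^{-\alpha}-r(\lambda)|\le2\sin(\pi\alpha)\,|\sin\phi(x)|\,\Big(P*\frac{B^2V}{1-\Theta^2}\Big)(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi(y)=\prod_j(a_j+y)$ and define the polynomial $\omega$ by
\[
2\omega(1-y^2)=(1+y)\Pi(y)^4+(1-y)\Pi(-y)^4 .
\]
It has degree $2k$ and is positive on $(-\infty,1]$. Taking $y=\cosh z$, we find
\begin{equation}\label{omega}
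\omega/q^2=\tfrac12\sinh z\,(1/\Theta-\Theta),\qquad(\omega/q^2)_+=\cosh x\,\sin\phi .
\end{equation}
The measure $d\nu(s)=\pi^{-1}\sin(\pi\alpha)\,s^{-\alpha}\omega(-s)^{-1}ds$ on $(0,\infty)$ has finite moments up to order $2k-1$. Let $s_j>0$ and $w_j>0$ be the nodes and weights of its $k$-point Gauss rule, and put $c_j=w_j\omega(-s_j)$. Let $\Xi$ be the error functional of the rule, which vanishes on $\cP_{2k-1}$.

Fix $\lambda\ge1$. By the Balakrishnan formula, $\lambda^{-\alpha}=\int\omega(-s)(\lambda+s)^{-1}d\nu(s)$. Thus, for any $T\in\cP_k$ with $T(-\lambda)=1$,
\[
\lambda^{-\alpha}-r(\lambda)=\Xi\Big[\frac{\omega(-s)}{\lambda+s}\Big]=\omega(\lambda)\,\Xi\Big[\frac{T(s)^2}{\lambda+s}\Big].
\]
Choosing $T$ to vanish at the nodes shows that the last factor is nonnegative. Choosing $T(s)=q(-s)/q(\lambda)$ and dropping the quadrature sum gives
\[
|\lambda^{-\alpha}-r(\lambda)|\le\frac{|\omega(\lambda)|}{q(\lambda)^2}\int_0^\infty\frac{q(-s)^2}{\lambda+s}\,d\nu(s).
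\]
To obtain \eqref{gauss}, substitute $s=\sinh^2y$, and use \eqref{omega} and
\[
\frac{2\cosh x\cosh y}{\cosh^2x+\sinh^2y}=\frac1{\cosh(x-y)}+\frac1{\cosh(x+y)} .\qedhere
\]
\end{proof}

\subsection{Choice of the Blaschke product}
Let $T_\ell(x)=\max(\ell-|x|,0)$ and
\[
U(x)=\alpha(L-|x|)+T_\ell(x)+T_\ell(|x|-L)-\beta,\qquad M=\arsinh(e^U/2),
\]
where $\beta$ is determined by $\int M=\pi^2k=\alpha L^2$. The function $t\mapsto\arsinh(e^t/2)$ is increasing and $1$-Lipschitz, and it exceeds $\max(t,0)$ by a positive amount at most $e^{-|t|}$. Hence $\beta>0$ and
\[
\alpha L^2\le\alpha\max(L-\beta/\alpha,0)^2+3\ell^2+4/\alpha .
\]
It follows that $\beta=O(\ell^2/L)=o(1)$. The function $U$ is $2$-Lipschitz, and
\begin{equation}\label{Ubig}
M\ge U\ge c\ell\qquad\text{for }|x|\le L+\ell/3 .
\end{equation}

In the open strip define
\[
\psi(z)=\frac1\pi\int M(s)\tanh(z-s)\,ds=\frac1\pi\int M'(s)\log\cosh(z-s)\,ds .
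\]
The first formula shows that $\psi$ is odd, real on $\R$, and that $\im\psi$ has the sign of $\im z$. Both $M$ and $M'$ are bounded and decay exponentially. The second formula therefore shows that $\psi$ extends continuously to $\Sigma$, that $\im\psi_+=M$, and that $\psi\to\pm\pi k$ uniformly as $\re z\to\pm\infty$. On $\R$ we have $\psi'=\pi^{-1}M*\cosh^{-2}>0$, so
\begin{equation}\label{psi}
|\psi''|\le2\psi'\quad\text{on }\R,\qquad\psi'\ge c\ell\quad\text{for }|x|\le L+\ell/3 .
\end{equation}

The zeros of $\cos\psi$ in $\Sigma$ are thus the $2k$ simple real zeros $\pm z_j$, where $\psi(z_j)=(j-\frac12)\pi$, $1\le j\le k$. By \eqref{psi}, every unit interval in $[0,L+\ell/3]$ contains at least $c\ell$ of them. We take
\[
q(\lambda)=\prod_{j=1}^k(\lambda+\sinh^2z_j),\qquad\text{so that}\qquad B(z)=\prod_{j=1}^k\tanh\frac{z-z_j}2\tanh\frac{z+z_j}2 .
\]
Let $r$ be the function of Lemma \ref{l:gauss} for this $q$, and let $X=L+\ell/4$.

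\begin{proposition}\label{p:envelope}
Uniformly for $\lambda=\cosh^2x$ with $0\le x\le X$,
\[
|\lambda^{-\alpha}-r(\lambda)|\le(1+o(1))\,\cE\,|\sin\phi(x)| .
\]
\end{proposition}

\begin{proof}
The function $2\cos\psi/B$ is bounded, and bounded away from zero, on $\Sigma$. On $\partial\Sigma$ its modulus is at least $2\sinh M=e^U$. By \eqref{poisson},
\begin{equation}\label{Bbound}
|B|\le2|\cos\psi|\,e^{-P*U}\qquad\text{on }\R .
\end{equation}
Since $P*U\ge U-C$, it follows from \eqref{Ubig} that $\Theta=o(1)$ on $[-X,X]$.

The inequalities $e^{-|y|}\le\pi P(y)\le2e^{-|y|}$ give
\[
(P*|\cdot|)(y)\le|y|+\tfrac4\pi e^{-|y|},\qquad(P*T_\ell)(y)\ge\tfrac2\pi(\ell-1)e^{-|y|}.
\]
Hence $(P*U)(y)\ge\alpha(L-|y|)-\beta+\frac\ell2e^{-|y|}$. Write $V=4^\alpha e^{-2\alpha|y|}V_0$, where $V_0=\tanh(|y|/2)(1-e^{-2|y|})^{-2\alpha}$. Then \eqref{Bbound} yields
\begin{equation}\label{BV}
\sin(\pi\alpha)B^2V\le e^{2\beta}\cE\,\big(\cos^2\psi+|V_0-1|\exp(-\ell e^{-|y|})\big).
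\end{equation}
As $V_0-1\in L^1(\R)$, the second term in parentheses tends to zero in $L^1(\R)$ by dominated convergence.

For the first term we use $2\cos^2\psi=1+\cos2\psi$. Integration by parts, with \eqref{psi} and $|P'|\le P$, gives
\[
\int_{|y|\le L+\ell/3}P(x-y)\cos2\psi(y)\,dy=O(1/\ell).
\]
The remaining $y$ contribute $O(e^{-\ell/12})$. So $(P*\cos^2\psi)(x)=\frac12+o(1)$, and \eqref{BV} implies
\[
2\sin(\pi\alpha)\int_{|y|\le X}P(x-y)\frac{B^2V}{1-\Theta^2}\,dy\le(1+o(1))\,\cE .
\]

For $|y|>X$ we use a zero $z_j\in[X-1,X]$ to get
\[
1-\Theta(y)^2\ge1-\tanh\frac{|y|-z_j}2\ge e^{-(|y|-X+1)}.
\]
For such $y$ we also have $P(x-y)\le e^{-(|y|-X)}$ and $B^2V\le Ce^{-2\alpha|y|}$. These $y$ therefore contribute $O(e^{-2\alpha X})=o(\cE)$. The claim follows from \eqref{gauss}.
\end{proof}

\subsection{Random scaling}
Let $c_j,s_j>0$ be the coefficients of $r$, which depend only on $\alpha$ and $k$, and let $\eta=\ell^{-1/2}$. The method draws $\tau$ uniformly from $[\eta,2\eta]$, sets $\delta=e^{-\tau}$, and returns
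\begin{equation}\label{method}
w=\delta^{-\alpha}r(\A/\delta)f=\delta^{1-\alpha}\sum_{j=1}^kc_j(\A+\delta s_j\I)^{-1}f .
\end{equation}

\begin{theorem}\label{t:upper}
Let $0<\alpha<1$. As $k\to\infty$, uniformly for all symmetric $\A\ge\I$ and all $f$, the method \eqref{method} satisfies
\[
\big(\Ex\|\A^{-\alpha}f-w\|^2\big)^{1/2}\le(2^{-1/2}+o(1))\,\Eak\|f\| .
\]
Every realization satisfies $\|\A^{-\alpha}f-w\|\le(1+o(1))\Eak\|f\|$. If $\A$ is an $M$-matrix and $f$ has nonnegative entries, then so does $w$.
\end{theorem}

\begin{proof}
Let $\Delta(\lambda)=\lambda^{-\alpha}-r(\lambda)$ and $\Lambda=\cosh^2X$. Write $\lambda=e^t=\cosh^2x$ with $x\ge0$. From \eqref{B} we obtain $\sin\phi(x)=\cos\vartheta(t)$, where
\[
\vartheta(t)=\arctan\sqrt{\lambda-1}+4\sum_{j=1}^k\arctan\frac{\sqrt{\lambda-1}}{a_j},\qquad a_j=\cosh z_j .
\]
For $a\ge1$,
\[
\frac d{dt}\arctan\frac{\sqrt{\lambda-1}}a=\frac{a\lambda}{2(\lambda+a^2-1)\sqrt{\lambda-1}}\ge\frac{a\sqrt\lambda}{2(\lambda+a^2)} .
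\]
The middle expression has logarithmic derivative at most $1+1/t$ in modulus. For $a=a_j$ with $|z_j-x|\le1$, the right side is at least $1/(4\cosh1)$. Counting these $z_j$, we find
\begin{equation}\label{theta}
\vartheta'\ge c\ell,\qquad|\vartheta''|\le(1+1/t)\,\vartheta'\qquad\text{for }0<t\le\log\Lambda+1 .
\end{equation}

In particular $\sin\phi$ has a zero $x_0\in[X-1,X]$. By Proposition \ref{p:envelope}, $\Delta$ vanishes at $\lambda_0=\cosh^2x_0$. Both $\lambda^{-\alpha}$ and $r$ are positive and decreasing, so $|\Delta|\le\lambda_0^{-\alpha}=o(\cE)$ on $[\Lambda,\infty)$. Together with Proposition \ref{p:envelope}, this gives
\begin{equation}\label{cos}
\Delta(e^t)^2\le\cE^2\big(\cos^2\vartheta(t)+o(1)\big),\qquad t\ge0 .
\end{equation}

For $0\le t\le\log\Lambda$, integration by parts and \eqref{theta} give
\[
|\Ex\cos2\vartheta(t+\tau)|=\frac1\eta\Big|\int_{t+\eta}^{t+2\eta}\cos2\vartheta\Big|\le\frac C{\eta\ell}=o(1).
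\]
Hence $\Ex\,\Delta(\lambda/\delta)^2\le(\frac12+o(1))\cE^2$ for $1\le\lambda\le\Lambda$. For $\lambda>\Lambda$ this holds as well, since then $\Delta(\lambda/\delta)=o(\cE)$. Now
\[
\A^{-\alpha}f-w=\delta^{-\alpha}\Delta(\A/\delta)f,\qquad\delta=1-o(1).
\]
Expanding $f$ in eigenvectors proves the first estimate. The second follows from \eqref{cos} in the same way. Finally, if $\A$ is an $M$-matrix, each inverse in \eqref{method} has nonnegative entries.
\end{proof}

\begin{corollary}\label{c:main}
Under {\rm(A)} or {\rm(B)} the limits \eqref{main} hold. In case {\rm(A)}, the least number of solves that guarantees an error at most $\mathrm{tol}$ is, as $\mathrm{tol}\to0$,
\[
\frac1{4\pi^2\alpha}\log^2\frac{C_*}{\mathrm{tol}}+o\Big(\log\frac1{\mathrm{tol}}\Big).
\]
Here $C_*=4^{1+\alpha}\sin(\pi\alpha)$ for deterministic algorithms, and $C_*=2^{-1/2}\,4^{1+\alpha}\sin(\pi\alpha)$ for the root mean square error of randomized ones.
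\end{corollary}

\begin{proof}
The methods \eqref{bura} and \eqref{method} are of type $(k,0)$, and their errors match the bounds of Theorem \ref{t:lower}. The count of solves follows by inverting \eqref{stahl}.
\end{proof}

\begin{remark}
Randomization thus saves $\big(\frac{\log2}{4\pi^2\alpha}+o(1)\big)\log(1/\mathrm{tol})$ solves. This is an asymptotic statement, and we claim no advantage for small $k$. In \cite[Table 1]{HLMMP}, passing from $k=9$ to $k=10$ reduces the error by more than $\sqrt2$ for each of $\alpha=0.25,\,0.5,\,0.75$.
\end{remark}

\section{Concluding remarks}

The BURA error is, asymptotically, the least error that a deterministic method can guarantee from $k$ solves with real shifts under (A) or (B). Adaptive shifts, Galerkin extraction and additional starting vectors may help on particular inputs, but they do not improve the leading constant in the worst case. Random shifts improve it, in the mean square, by exactly $\sqrt2$. The two constants correspond to the amplitude and the root mean square of the oscillating error. Against a deterministic method the spectrum can be placed where the error peaks, while against a randomized one it must be chosen before the peaks are known.

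Methods that use the entries of $\A$, a mesh hierarchy, complex shifts, or further information on the eigenvalues lie outside our model. Within the model, we have not decided whether $\edet(k,0,\infty)=\Eak$ holds exactly for every $k$. Corollary \ref{c:fixed} gives this equality when the shifts are prescribed.

\end{document}
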